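\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Sharp mixing time bounds for relative value iteration and\\ RVI Q-learning for average cost MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst case convergence time of relative value iteration (RVI) for average cost Markov decision processes in which every stationary policy has mixing time at most $\tau$. It is of order $\tau^2$ for the classical iteration and of order $\tau^{4/3}$ for the damped one, with no dependence on the number of states, and no stepsizes in $(0,1]$ do better. We deduce a concentration bound for asynchronous RVI Q-learning with an optimal transient term, and show that each of the RVI and shortest path schemes can be polynomially faster than the other.
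\end{abstract}

\section{Introduction}
Relative value iteration (RVI), which goes back to \cite{white}, is the basic iterative method for average cost Markov decision processes (MDPs). It applies the Bellman operator repeatedly, subtracting a scalar offset to keep the iterates bounded. Its stochastic approximation version is RVI Q-learning \cite{abounadi}. The same reference introduces SSP Q-learning, which rests on a reduction to a stochastic shortest path problem \cite{bert} and thereby gains a contraction. Haque and Borkar \cite{haque} used this contraction to prove a concentration bound (see also \cite{chb}). Their experiments nevertheless favoured RVI. They suggested rapid mixing under stationary policies as the cause, and left the theory open.

This raises a question that makes sense already without noise: if every stationary policy mixes in $\tau$ steps, how long does RVI take? With a single policy, order $\tau$ steps suffice. With control, the greedy policy keeps changing, and the error is propagated by products of different transition matrices, about which the hypothesis says nothing directly. We show that the answer is $\Theta(\tau^2)$ for the classical iteration. For the damped iteration, which is the aperiodicity transformation of \cite{schweitzer} and also underlies RVI Q-learning, it is $\Theta(\tau^{4/3})$. So mixing alone does control RVI, though not linearly, and damping gives a polynomial speed-up even when all stationary policies are aperiodic.

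To our knowledge, no linear rate in terms of $\tau$ alone was available for classical RVI. Asymptotic geometric convergence is well known \cite{morton,sf}. Explicit rates are usually obtained by assuming that some power of the Bellman operator contracts the span \cite{fst,zhang}, and this can fail under our hypothesis. With a unique, unichain and aperiodic optimal policy, \cite{mustafin} obtains a model-dependent contraction over a number of steps quadratic in the number of states. The general bounds of \cite{lee} are sublinear. For Q-learning, \cite{chen} analyzes a lazy variant, with constants exponential in a hitting time.

The closest work is \cite{kar}, which proves an $O(1/n)$ mean square bound for synchronous RVI Q-learning in the larger class of weakly communicating MDPs. It bounds the distance to the solution set by $K$ times the Bellman residual and obtains a convergence time of order $K^2$. There $K$ dominates the inverse policy gap, and it is at least the number of states if an optimal policy is irreducible. Even with $K$ of order $\tau$ (see \cite{zurek} for such error bounds and mixing), that route gives $\tau^2$ rather than $\tau^{4/3}$, and it does not cover the undamped iteration.

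The algorithms are recalled in Section II. Section III gives the assumptions and the main theorems, which are proved in Section IV. Section V compares the RVI and SSP schemes.

\section{Background}
\subsection{Preliminaries}
Let $S$ be a set of $d$ states and $U$ a set of $r$ actions. Action $u$ in state $i$ costs $k(i,u)$ and leads to $j$ with probability $p(j|i,u)$. The goal is to minimize the long run expected cost per step. A stationary policy is a map $v:S\to U$, and $P_v$ is its transition matrix. We write $\|x\|$ for the max-norm, $\spn(x)=\max x-\min x$ for the span, and $Px(i,u)=\sum_jp(j|i,u)x(j)$. The Bellman operator is
$$TV(i)=\min_u\big[k(i,u)+PV(i,u)\big].$$
If every $P_v$ has a single recurrent class, then
\begin{equation}\label{dp}
TV^*=V^*+\beta\one
\end{equation}
has a solution, and $\beta$ is the optimal average cost \cite[Sec.~8.4]{puterman}. The Q-factors are $Q^*=k+PV^*-\beta\one$. We fix a pair $y_0=(i_0,u_0)$ and choose the additive constant in $V^*$ so that $Q^*(y_0)=\beta$. Let $H=\spn(V^*)$.

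\subsection{RVI and RVI Q-learning}
With stepsizes $a(n)\in(0,1]$, RVI is the recursion
\begin{equation}\label{rvi}
V_{n+1}=V_n+a(n)\big(TV_n-V_n(i_0)\one-V_n\big).
\end{equation}
The classical iteration has $a(n)\equiv1$. We measure time by
$$t_n=\sum_{m<n}a(m).$$

In RVI Q-learning, a set $Y_n\subset S\times U$ of components is updated at time $n\geq1$. For each $y\in Y_n$ one observes a state $\xi_{n+1}(y)$. The sequences $Q_n,Y_n,\xi_n$ are adapted to a filtration $\{\mathcal F_n\}$, and $\xi_{n+1}(y)$ has law $p(\cdot|y)$ given $\mathcal F_n$. The update is
\begin{multline}\label{ql}
Q_{n+1}(y)=Q_n(y)+\alpha_n(y)\big(k(y)+\min_uQ_n(\xi_{n+1}(y),u)\\-Q_n(y_0)-Q_n(y)\big).
\end{multline}
As in \cite{abounadi}, each component uses its own clock:
$$\alpha_n(y)=a(\nu_n(y))I\{y\in Y_n\},\quad \nu_n(y)=\sum_{l=1}^nI\{y\in Y_l\}.$$

\section{Main Result}
We use two assumptions, the second only for Q-learning.
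\begin{itemize}
\item[(M)] There is an integer $\tau\geq1$ such that
$$|P_v^\tau(i,A)-P_v^\tau(j,A)|\leq 1/2$$
for all $v:S\to U$, all $i,j\in S$ and all $A\subset S$.

Equivalently, $\spn(P_v^\tau x)\leq\spn(x)/2$ for all $v,x$. This holds if every $P_v$ has total variation mixing time $t_{\rm mix}(1/4)\leq\tau$. It implies that (\ref{dp}) is solvable and that $H\leq2\tau\,\spn(k)$.

\item[(V)] There are $\mu(y)\in(0,1]$ and $B\geq0$ such that
$$\Pr\big(|\nu_n(y)-n\mu(y)|>Bs\sqrt n\big)\leq2e^{-s^2}$$
for all $y$, $n\geq1$ and $s\geq1$. We put $\mu=\min_y\mu(y)$.

Synchronous updates satisfy (V) with $\mu=1$ and $B=0$. So does a single trajectory whose state-action pairs form an irreducible Markov chain, with $\mu(\cdot)$ its stationary law. Indeed, by the Azuma--Hoeffding inequality one can then take $B=2\max_y\spn(h_y)$, where $h_y$ solves the Poisson equation of that chain for the indicator of $y$.
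\end{itemize}

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For $a\in[0,1]$, define
$$L(\tau,a)=\min\big\{\tau^2,\ \tau^{4/3}(1-a)^{-1/3}\big\}.$$
Thus $L(\tau,1)=\tau^2$ and $L(\tau,0)=\tau^{4/3}$.

\medskip
\begin{theorem}\label{main}
(a) Assume (M) and $a(n)\leq a\leq 1$ for all $n$. Then for every $V_0$ and $n$, the iterates (\ref{rvi}) satisfy
\begin{equation}\label{upper}
\spn(V_n-V^*)\leq2e^{-ct_n/L(\tau,a)}\,\spn(V_0-V^*).
\end{equation}

(b) For every $\tau\geq C$ and $a\in[0,1]$, there is an MDP with two actions and $|k|\leq1$ that satisfies (M) and has the following property. If $V_0=0$ and $a(n)\geq a$ for all $n$, then
$$\spn(V_n-V^*)>\tfrac12\spn(V_0-V^*)\ \text{ whenever }t_n\leq cL(\tau,a).$$
For $a=1$, moreover, for all $n$,
$$\spn(V_n-V^*)\geq\tfrac12e^{-Cn/\tau^2}\spn(V_0-V^*).$$
\end{theorem}
\medskip

Hence classical RVI needs $\Theta(\tau^2\log(1/\varepsilon))$ iterations in the worst case to reduce the error by a factor $\varepsilon$. With $a(n)\equiv1/2$, $O(\tau^{4/3}\log(1/\varepsilon))$ iterations suffice. By (b) with $a=0$, the exponent $4/3$ cannot be improved by any stepsizes in $(0,1]$. This includes stepsizes chosen online, since the MDP does not depend on them.

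A policy greedy for $V_n$ has average cost at most $\beta+\spn(TV_n-V_n)\leq\beta+2\spn(V_n-V^*)$ \cite[Sec.~8.5]{puterman}, so (\ref{upper}) bounds its suboptimality too. The bound also holds for discounted value iteration, uniformly in the discount factor $\kappa$. Indeed, replacing $p(\cdot|i,u)$ by $\kappa p(\cdot|i,u)+(1-\kappa)\delta_{i_0}$ preserves (M) and turns $T$ into the discounted operator, up to constant vectors.

For the second result, fix $\delta\in(0,1)$ and define
$$\ell_n=\log\frac{8drn^2}{\delta},\qquad \epsilon_n=\frac{1+B}{\mu}\sqrt{\frac{\ell_n}{n}}.$$

\begin{theorem}\label{conc}
There are absolute constants $c_0,C_0>0$ for which the following holds. Assume (M) and (V). Let $a(n)=\min\{1,\theta/n\}$ with $\theta\geq C_0\tau^{4/3}$, and let $N$ be the least $n$ with $\theta\tau^{4/3}\epsilon_n\leq c_0$.

(a) Let $n_0>N$. With probability at least $1-\delta$, the iterates (\ref{ql}) satisfy, for all $n\geq n_0$,
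\begin{multline}\label{concbound}
\|Q_n-Q^*\|\leq Ce^{-c(t_n-t_{n_0})/\tau^{4/3}}\|Q_{n_0}-Q^*\|\\+C\tau^{4/3}H\sqrt{\frac{\theta\ell_n}{\mu n}}.
\end{multline}

(b) The time constant $\tau^{4/3}$ in the first term is optimal. For every $\tau\geq C$ there are an MDP satisfying (M) with $H=0$ and a vector $Q$ with $\|Q-Q^*\|\leq1$ such that, if $Q_{n_0}=Q$ and $n_0$ is large enough, then with probability at least $1-\delta$,
$$\|Q_n-Q^*\|\geq1/5\ \text{ whenever }0\leq t_n-t_{n_0}\leq c\tau^{4/3}.$$
\end{theorem}
\medskip

When $\theta$ is a large constant multiple of $\tau^{4/3}$, (\ref{concbound}) gives
$$\|Q_n-Q^*\|\leq C\frac{n_0}{n}\|Q_{n_0}-Q^*\|+C\tau^2H\sqrt{\frac{\ell_n}{\mu n}}.$$
This also bounds $|Q_n(y_0)-\beta|$. The proof uses (\ref{ql}) only for $n\geq n_0$, so one may simply count visits until then and take $Q_{n_0}=0$. In the synchronous case the size of the model enters only through $\ell_n$.

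\section{Proof}
Let $\Delta(i,u)=Q^*(i,u)-V^*(i)\geq0$, and choose $v^*$ with $\Delta(i,v^*(i))=0$ for all $i$. Write $P_*=P_{v^*}$, let $\pi$ be its stationary law, and put $\pi x=\sum_i\pi(i)x(i)$. Define
$$Gx(i)=\min_u\big[\Delta(i,u)+Px(i,u)\big].$$
Then $V_n-V^*$ differs by a constant vector from $e_n$, where
\begin{equation}\label{err}
e_{n+1}=(1-a(n))e_n+a(n)Ge_n,\quad e_0=V_0-V^*.
\end{equation}
The map $G$ is monotone, commutes with the addition of constants, and satisfies $G0=0$ and $Gx\leq P_*x$. So $G$ is nonexpansive, $\min e_n$ is nondecreasing, and $\max e_n$ and $\pi e_n$ are nonincreasing. We first record that damping preserves mixing.

\begin{lemma}\label{lazy}
Let $\Pi_{n,m}=\prod_{l=n}^{m-1}\big((1-a(l))I+a(l)P_*\big)$. Then $\spn(\Pi_{n,m}x)\leq2e^{-(t_m-t_n)/(2\tau)}\spn(x)$.
\end{lemma}
\proof
We have $\Pi_{n,m}=E[P_*^\zeta]$, where $\zeta$ is a sum of independent Bernoulli variables with means $a(n),\dots,a(m-1)$. By (M), $\spn(P_*^\zeta x)\leq2^{1-\zeta/\tau}\spn(x)$. Since $1-2^{-1/\tau}\geq1/(2\tau)$,
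$$E[2^{-\zeta/\tau}]\leq\prod_{l=n}^{m-1}\Big(1-\frac{a(l)}{2\tau}\Big)\leq e^{-(t_m-t_n)/(2\tau)}.$$
\endproof

\subsection{Upper bound for RVI}
The idea is as follows. As long as the span does not contract, there is a set of states where $e_n$ is low. This set may move. However, the region it sweeps out in a time of order $\tau$ can be held by one stationary policy, so (M) forces the optimal chain to meet that region. This pulls $\pi e_n$ down in proportion to the time for which a state stays low, and damping makes that time long.

\begin{lemma}\label{hit}
Let $f\geq0$ with $\min f\leq1/16$, and let $A=\{i:f(i)<1/2\}$. Suppose $Gf\leq f+1/(16\tau)$ on $A$. Then, from every initial state, the chain $P_*$ visits $A$ by time $\tau$ with probability at least $1/4$.
\end{lemma}
\proof
Let $v(i)$ attain the minimum in $Gf(i)$ for $i\in A$, and let $v=v^*$ outside $A$. Since $\Delta\geq0$, we have $P_vf\leq f+1/(16\tau)$ on $A$. Run the chain $\{X_s\}$ with matrix $P_v$ from a minimizer $i_1$ of $f$, and let $\sigma$ be its exit time from $A$. Optional stopping gives $E[f(X_{\sigma\wedge\tau})]\leq1/8$, so $\Pr(\sigma\leq\tau)\leq1/4$.

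Thus $P_v^\tau(i_1,A)\geq3/4$, and by (M), $P_v^\tau(j,A)\geq1/4$ for every $j$. The claim follows because the chains $P_v$ and $P_*$ have the same law until they first enter $A$.
\endproof

The next lemma is the main step. Taking a minimum over time to produce a stationary inequality, as in its Step 1, is a familiar device in weak KAM theory \cite{fathi}.

\begin{lemma}\label{drop}
Let $17\tau\leq t_{n_3}-t_{n_1}\leq18\tau$. Suppose that $0\leq e_{n_1}\leq1$, that $\spn(e_{n_3})>15/16$, and that $\|Ge_n-e_n\|\leq\rho$ for all $n\geq n_1$, where $\rho\geq1/\tau$. Then
$$D:=\pi e_{n_1}-\pi e_{n_3}\geq\frac{1}{5000\rho\tau}.$$
\end{lemma}
\proof
For $n_1\leq n\leq n_3$ we have $0\leq e_n\leq1$, $\min e_n<1/16$ and $\max e_n>15/16$. Let $n_2$ be the first index with $t_{n_2}-t_{n_1}\geq15\tau$. Then $t_{n_3}-t_{n_2}>\tau$.

\emph{Step 1: a set that the optimal chain must hit.} Define
$$f(i)=\min_{n_1\leq n\leq n_2}\Big[e_n(i)+\frac{t_{n_2}-t_n}{16\tau}\Big]$$
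and $A=\{f<1/2\}$. Clearly $f\geq0$ and $\min f\leq1/16$. Fix $i\in A$ and let $n=n(i)$ attain the minimum. Then $t_{n_2}-t_n<8\tau$, so
\begin{equation}\label{late}
e_n(i)<1/2,\qquad t_n-t_{n_1}>7\tau.
\end{equation}
In particular $n>n_1$. Put $b=a(n-1)$. Comparing the terms $n$ and $n-1$ gives $e_n(i)-e_{n-1}(i)\leq b/(16\tau)$, that is, $Ge_{n-1}(i)-e_{n-1}(i)\leq1/(16\tau)$. Hence
\begin{align*}
Ge_{n-1}(i)&=e_n(i)+(1-b)\big(Ge_{n-1}(i)-e_{n-1}(i)\big)\\
&\leq e_n(i)+(1-b)/(16\tau).
\end{align*}
At every state, $f\leq e_{n-1}+(t_{n_2}-t_n+b)/(16\tau)$. Applying $G$ gives $Gf(i)\leq f(i)+1/(16\tau)$. So Lemma \ref{hit} applies to $A$.

\emph{Step 2: a function with small mean.} Put $z_m=\Pi_{n_1,m}e_{n_1}-e_m$. Then $z_{n_1}=0$, and $Gx\leq P_*x$ gives
\begin{equation}\label{zrec}
z_{m+1}\geq(1-a(m))z_m+a(m)P_*z_m.
\end{equation}
So $z_m\geq0$. Also $\pi z_m=\pi e_{n_1}-\pi e_m\leq D$ for $m\leq n_3$. Let
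$$W=\sum_{m=n_1}^{n_3-1}a(m)z_m\geq0.$$
The bound on $\pi z_m$ and the sum of (\ref{zrec}) over $m$ give
\begin{equation}\label{W}
\pi W\leq18\tau D,\qquad P_*W\leq W+z_{n_3}.
\end{equation}

\emph{Step 3: $W$ is large on $A$.} Fix $i\in A$ and $n=n(i)$. Consider the indices $m\geq n$ with $t_m-t_n\leq1/(16\rho)$. They all satisfy $m<n_3$, because $1/\rho\leq\tau$, and their stepsizes sum to more than $1/(16\rho)$. For each of them,
$$e_m(i)\leq e_n(i)+\rho(t_m-t_n)\leq9/16.$$
By (\ref{late}) and Lemma \ref{lazy}, the vector $\Pi_{n_1,m}e_{n_1}$ has span at most $2e^{-7/2}<1/8$. Its maximum is at least $\max e_m>15/16$, so all its entries exceed $13/16$. Thus $z_m(i)\geq1/4$, and
\begin{equation}\label{Wlarge}
W\geq1/(64\rho)\ \text{ on }A.
\end{equation}

\emph{Step 4.} Run the chain $\{X_s\}$ with matrix $P_*$ from the law $\pi$, and let $\sigma$ be its hitting time of $A$. By (\ref{W}) and stationarity,
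$$E[W(X_{\sigma\wedge\tau})]\leq\pi W+\sum_{s<\tau}E[z_{n_3}(X_s)]\leq19\tau D.$$
By Step 1 and (\ref{Wlarge}), the left side is at least $1/(256\rho)$. Since $19\cdot256<5000$, the lemma follows.
\endproof

To bound $\rho$ we use the following theorem of Cominetti, Soto and Vaisman \cite{csv}. If $G$ is a nonexpansive self-map of a convex set of diameter one in a normed space, and $e_0$ lies in that set, then the iterates (\ref{err}) satisfy
\begin{equation}\label{km}
\|Ge_n-e_n\|\leq\Big(\sum_{m<n}a(m)(1-a(m))\Big)^{-1/2}.
\end{equation}

Write $L=L(\tau,a)$, and note that $L\geq\tau$. We claim that
\begin{equation}\label{block}
\spn(e_n)\leq\tfrac{15}{16}\spn(e_0)\quad\text{if }t_n\geq10^5L-1.
\end{equation}
This is trivial if $\spn(e_0)=0$. Otherwise subtract $\min e_0$ from all $e_m$, and divide $e_m$ and $\Delta$ by $\spn(e_0)$. This preserves (\ref{err}) and the properties of $\Delta$ used above. So we may assume $\min e_0=0$ and $\max e_0=1$.

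Apply (\ref{km}) on $[0,1]^S$. Whenever $t_m\geq L$,
$$\|Ge_m-e_m\|\leq\min\big\{1,((1-a)L)^{-1/2}\big\}\leq L/\tau^2=:\rho.$$
For the last inequality, use the first entry of the minimum if $L=\tau^2$ and the second otherwise. Note that $\rho\geq1/\tau$.

Suppose (\ref{block}) fails for some $n$. Starting at the first $m$ with $t_m\geq L$, form consecutive windows of duration between $17\tau$ and $18\tau$. More than $5000L/\tau$ of them end by index $n$. By Lemma \ref{drop}, $\pi e_m$ falls by at least $\tau/(5000L)$ in each. This is impossible, as $\pi e_m\in[0,1]$.

The first index covered by (\ref{block}) has $t_n\leq10^5L$. Restarting there and repeating gives
$$\spn(e_n)\leq(15/16)^{\lfloor t_n/(10^5L)\rfloor}\spn(e_0),$$
which proves Theorem \ref{main}(a).

\subsection{Lower bound for RVI}\label{ring}
We need a model in which a time-dependent policy can keep its phase on a cycle, while every stationary policy loses it quickly. Fix $q\geq2$ and call the elements of $\mathbb Z_q$ \emph{sites}. The states of the \emph{ring} are the sets of one or two sites. An action selects a site belonging to the current state; at a singleton the two actions coincide. If $i$ is selected, the next state is
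\begin{itemize}
\item $\{i+1\}$ with probability $1-1/q$;
\item $\{i+1,j\}$ with probability $1/q^2$ for each $j\in\mathbb Z_q$. We then say that $j$ is \emph{offered}.
\end{itemize}
The state does not reveal which of its two sites was the offered one. A stationary policy therefore cannot refuse all offers.

\begin{lemma}\label{mix}
The ring satisfies (M) for every $\tau\geq2000q$.
\end{lemma}
\proof
Fix a stationary policy. The selected sites form a Markov chain on $\mathbb Z_q$, with matrix $R$, say. For $i\neq j$, let $\chi(i,j)$ be $1$ if the policy selects $j$ in state $\{i,j\}$, and $0$ otherwise. Put $\chi(i,i)=1/2$ and
$$g(z)=\frac1q\sum_{l\in\mathbb Z_q}\chi(l,l+z).$$
Since $\chi(i,j)+\chi(j,i)=1$, we have $g(z)+g(-z)=1$.

Consider $q$ steps from site $i$. Suppose there is exactly one offer, that it is the site $i+s+z$ at step $s$, and that this site is selected. Then the chain ends at $i+z$. Summing over $s=1,\dots,q$,
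$$R^q(i,i+z)\geq\Big(1-\frac1q\Big)^{q-1}\frac{g(z)}{q}\geq\frac{g(z)}{eq}.$$

Write $g=1/2+h$, where $h$ is odd and $|h|\leq1/2$. Normalize convolutions and Fourier coefficients by the uniform law on $\mathbb Z_q$. Parseval's identity gives $\sum_\omega|\hat h(\omega)|^2\leq1/4$. Since $\hat h(-\omega)=-\hat h(\omega)$, each term is at most $1/8$. Hence
$$g*g*g=\frac18+h*h*h\geq\frac18-\frac1{4\sqrt8}\geq\frac1{28}.$$
So $R^{3q}(i,j)\geq1/(600q)$ for all $i,j$. Any two rows of $R^{1800q}$ are therefore within total variation distance $(1-1/600)^{600}<1/2$. The next state is drawn from the selected site by a fixed kernel, so (M) holds for all $\tau\geq1800q+1$.
\endproof

Given $\tau$ and $a$, take $q=\lfloor\tau/2000\rfloor$ and $L=L(q,a)\geq cL(\tau,a)$. Let $w$ be the least odd integer with
$$w\geq q^2/L=\max\{1,\ q^{2/3}(1-a)^{1/3}\}.$$
Then
\begin{equation}\label{w}
w\leq3q^2/L\leq3q^{2/3},\qquad(1-a)L\leq w^2.
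\end{equation}
Let $\Omega$ be an arc of $w$ consecutive sites. Put $V^*(s)=1$ if the state $s$ meets $\Omega$ and $V^*(s)=0$ otherwise, and define $k(s,u)=V^*(s)-PV^*(s,u)$. Then (\ref{dp}) holds with $\beta=0$ and $\Delta\equiv0$; the additive constant in $V^*$ plays no role here. For $V_0=0$ and large $q$, the error $e_0=-V^*$ has span one.

The number $-Pe_n(s,u)$ depends only on the selected site $i$. Call it $\phi_n(i)$. Then $\spn(e_n)\geq\spn(\phi_n)$ and $Ge_n(s)=-\max_{i\in s}\phi_n(i)$. Applying $P$ to (\ref{err}) gives
$$\phi_{n+1}=(1-a(n))\phi_n+a(n)J\phi_n,\qquad\phi_0=J\one_\Omega,$$
where
$$J\phi(i)=\phi(i+1)+\frac1{q^2}\sum_j\big(\phi(j)-\phi(i+1)\big)^+.$$
The map $J$ is monotone and commutes with the addition of constants. For $\phi\geq0$,
$$\phi(i+1)\leq J\phi(i)\leq\phi(i+1)+q^{-2}\textstyle\sum_j\phi(j).$$

Let $\zeta_n$ be a sum of independent Bernoulli variables with means $a(0),\dots,a(n-1)$, and put $\psi_n(i)=\Pr(i+1+\zeta_n\in\Omega)$. Since $\sum_i\psi_n(i)=w$, induction gives
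$$\psi_n\leq\phi_n\leq\psi_n+(1+t_n)w/q^2.$$
Clearly $\min\psi_n\leq w/q$. Choose $i$ so that $i+1$ plus an integer nearest to $t_n=E\zeta_n$ is the centre of $\Omega$. By Chebyshev's inequality,
$$1-\psi_n(i)\leq\Pr\Big(|\zeta_n-t_n|\geq\frac w2\Big)\leq\frac{4(1-a)t_n}{w^2}.$$
For $t_n\leq L/32$ and large $q$, these bounds and (\ref{w}) give
\begin{align}
\spn(\phi_n)&\geq1-\frac{4(1-a)t_n}{w^2}-\frac wq-\frac{(1+t_n)w}{q^2}\nonumber\\
&\geq\frac{25}{32}-6q^{-1/3}>\frac12.\label{slow}
\end{align}

If $a=1$, then $w=1$, and $J\one_{\{i\}}=q^{-2}\one+(1-q^{-2})\one_{\{i-1\}}$. So $\spn(\phi_n)=(1-q^{-2})^{n+1}$ for all $n$. This proves Theorem \ref{main}(b).

\emph{Remark.} Assumption (M) does not make any power of $T$ a span contraction. Take $k=0$ and sites $\mathbb Z_4$, with singletons and adjacent pairs as states. Let selecting $i$ lead to $\{i+1\}$, $\{i,i+1\}$ or $\{i+1,i+2\}$ with equal probabilities. Under any stationary policy, the chain of selected sites contains the $4$-cycle. It also contains a loop at $0$ or the cycle $1,2,3$, according to the choice at $\{0,1\}$. So (M) holds for some $\tau$.

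Let $V^\varepsilon(s)$ equal $-1-\varepsilon$ if $0\in s$, $-1+\varepsilon$ if $2\in s$, and $0$ otherwise. Consider the $n$-step problem with this terminal cost, started at $\{-n\}$ or $\{2-n\}$. Refusing all offers costs $-1-\varepsilon$ or $-1+\varepsilon$ respectively. After a first acceptance the terminal cost is $0$ with probability at least $3^{-n}$, so refusing is optimal for small $\varepsilon\geq0$. Hence $\spn(T^nV^\varepsilon-T^nV^0)=2\varepsilon=\spn(V^\varepsilon-V^0)$.

\subsection{Concentration bound for RVI Q-learning}
From now on $L=\tau^{4/3}$. We compare the iterates with the noiseless recursion over short blocks, as in the o.d.e.\ method \cite{borkar}, and join the blocks with a standard converse Lyapunov function.

For $x\in\mathbb R^{S\times U}$ let $\mathcal Mx(i)=\min_u[\Delta(i,u)+x(i,u)]$. Then $G=\mathcal MP$ and $\min x\leq\mathcal Mx\leq\max x$. Put
$$F(x)=P\mathcal Mx-x-x(y_0)\one.$$
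This map is $3$-Lipschitz and $F(0)=0$. With $x_n=Q_n-Q^*$ and componentwise products, (\ref{ql}) becomes
$$x_{n+1}=x_n+\alpha_n\big(F(x_n)+M_{n+1}\big).$$
Here $M_{n+1}(y)=0$ for $y\notin Y_n$. For $y\in Y_n$, it is $(V^*+\mathcal Mx_n)(\xi_{n+1}(y))$ minus its conditional mean. Thus
\begin{equation}\label{noise}
\begin{split}
\|M_{n+1}\|&\leq H+2\|x_n\|,\\
\|F(x_n)+M_{n+1}\|&\leq H+3\|x_n\|.
\end{split}
\end{equation}
Let $\Phi_{n,m}x$ be the value at time $m$ of the recursion $\bar x_{l+1}=\bar x_l+a(l)F(\bar x_l)$ with $\bar x_n=x$.

\begin{lemma}\label{flow}
Suppose $a(l)\leq1/2$ for $l\geq n$. Then $\Phi_{n,m}$ is $2$-Lipschitz, and
$$\|\Phi_{n,m}x\|\leq C_1e^{-2\gamma(t_m-t_n)}\|x\|,\qquad\gamma=c_1/L,$$
with absolute constants $C_1\geq1$ and $0<c_1\leq1/4$.
\end{lemma}
\proof
Take $n=0$. Let $\hat x_0=x$ and
\begin{equation}\label{free}
\hat x_{m+1}=(1-a(m))\hat x_m+a(m)P\mathcal M\hat x_m.
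\end{equation}
Each step of (\ref{free}) is nonexpansive. We have $\bar x_m=\hat x_m-b_m\one$, where $b_0=0$ and $b_{m+1}=(1-a(m))b_m+a(m)\hat x_m(y_0)$. Both $\hat x_m$ and $b_m$ are $1$-Lipschitz in $x$, which proves the first claim.

Unrolling (\ref{free}) gives $\hat x_l=\prod_{j<l}(1-a(j))\,x+Pg_l$ for some $g_l$ with $\|g_l\|\leq\|x\|$. The solution of (\ref{free}) started from $Pg_l$ at time $l$ is $P$ applied to the solution of (\ref{err}) started from $g_l$. Theorem \ref{main}(a) with $a=1/2$ therefore gives
$$\spn(\bar x_m)\leq\big(2e^{-t_l}+4e^{-c(t_m-t_l)/L}\big)\|x\|,\quad l\leq m.$$
Take the first $l$ with $t_l\geq t_m/2$. For suitable $c_1$ and $C_2\geq1$, we get $\spn(\bar x_m)\leq C_2e^{-2\gamma t_m}\|x\|$. Finally,
$$|\bar x_{m+1}(y_0)|\leq(1-a(m))|\bar x_m(y_0)|+a(m)\spn(\bar x_m).$$
Since $2\gamma\leq1/2$, induction gives $|\bar x_m(y_0)|\leq2C_2e^{-2\gamma t_m}\|x\|$. The second claim follows with $C_1=3C_2$.
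\endproof

We take $C_0=3/c_1$ and let $c_0$ be small. The sequence $\epsilon_n$ is decreasing and $1/(\mu n)\leq\epsilon_n$, so $a(n)=\theta/n\leq c_0$ for $n\geq N$. For these $n$ define
$$\Lambda_n(x)=\sup_{m\geq n}e^{\gamma(t_m-t_n)}\|\Phi_{n,m}x\|.$$
By Lemma \ref{flow}, $\|x\|\leq\Lambda_n(x)\leq C_1\|x\|$. Terms with $e^{\gamma(t_m-t_n)}>C_1$ are at most $\|x\|$ and can be dropped from the supremum, so $\Lambda_n$ is $2C_1$-Lipschitz. Also
\begin{equation}\label{lyap}
\Lambda_m(\Phi_{n,m}x)\leq e^{-\gamma(t_m-t_n)}\Lambda_n(x).
\end{equation}

\emph{The clocks.} Let $\mathcal E_m\in\mathcal F_m$ be the event that $|\nu_l(y)/(l\mu(y))-1|\leq\epsilon_l$ for all $y$ and all $l\leq m$. By (V), these events hold simultaneously with probability at least $1-2dr\sum_le^{-\ell_l}\geq1-\delta/2$.

Let $N<n\leq m$. On $\mathcal E_m$ we have $\nu_{n-1}(y)\geq\mu n/4\geq\theta$. So $\sum_{l=n}^m\alpha_l(y)$ is the sum of $\theta/j$ over $\nu_{n-1}(y)<j\leq\nu_m(y)$. This is within $4\theta/(\mu n)$ of $\theta\log(\nu_m(y)/\nu_{n-1}(y))$. Likewise $\sum_{l=n}^ma(l)$ is within $2\theta/n$ of $\theta\log(m/(n-1))$. As $\epsilon_{n-1}\leq2\epsilon_n$, on $\mathcal E_m$ we obtain
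\begin{equation}\label{clock}
\Big|\sum_{l=n}^m(\alpha_l(y)-a(l))\Big|\leq C\theta\epsilon_n,\qquad\alpha_m(y)\leq\frac{2\theta}{\mu m}.
\end{equation}

\emph{The noise.} Starting from $n_0$, let $n_{j+1}$ be the first index with $t_{n_{j+1}}-t_{n_j}\geq1/20$. For small $c_0$, each such block has duration at most $1/16$. Moreover, for $n_j\leq m<n_{j+1}$, (\ref{clock}) gives
\begin{equation}\label{short}
\sum_{l=n_j}^m\alpha_l(y)\leq\frac1{12}\quad\text{on }\mathcal E_m.
\end{equation}
By (\ref{noise}) and (\ref{short}), on $\mathcal E_m$ the quantity $X=\max_{n_j\leq l\leq m}\|x_l\|$ satisfies $X\leq\|x_{n_j}\|+(H+3X)/12$. Hence $\|M_{m+1}\|\leq R_j:=3H+4\|x_{n_j}\|$ on $\mathcal E_m$.

Within block $j$, the martingale $\sum_lI_{\mathcal E_l}\alpha_l(y)M_{l+1}(y)$ thus has increments bounded by the predictable quantities $I_{\mathcal E_l}\alpha_l(y)R_j$. Their squares sum to at most $R_j^2\theta/(6\mu n_j)$. Put
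$$\eta_n=\sqrt{\theta\ell_n/(\mu n)}\leq\theta\epsilon_n.$$
By the maximal Azuma--Hoeffding inequality, conditionally on $\mathcal F_{n_j}$, this martingale exceeds $R_j\eta_{n_j}$ in absolute value with probability at most $2e^{-\ell_{n_j}}$. Summed over $j$ and $y$, these probabilities total at most $\delta/2$. We work from now on in the event, of probability at least $1-\delta$, that all $\mathcal E_m$ hold and none of these bounds is exceeded.

\emph{One block.} For $n_j\leq m\leq n_{j+1}$ let $\bar x_m=\Phi_{n_j,m}x_{n_j}$, and let $D_j$ be the maximum of $\|x_m-\bar x_m\|$ over these $m$. With sums over $n_j\leq l<m$,
\begin{multline*}
x_m-\bar x_m=\sum_l\alpha_l\big(F(x_l)-F(\bar x_l)\big)\\+\sum_l(\alpha_l-a(l))F(\bar x_l)+\sum_l\alpha_lM_{l+1}.
\end{multline*}
The first sum has norm at most $D_j/4$, by (\ref{short}). Since $\|\bar x_l\|\leq2\|x_{n_j}\|$, both the size and the total variation of $F(\bar x_l)$ over the block are at most $6\|x_{n_j}\|$. Summation by parts and (\ref{clock}) then bound the second sum by $C\theta\epsilon_{n_j}\|x_{n_j}\|$. The third is at most $R_j\eta_{n_j}$. Therefore
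\begin{equation}\label{track}
D_j\leq C\big(\theta\epsilon_{n_j}\|x_{n_j}\|+H\eta_{n_j}\big).
\end{equation}

\emph{All blocks.} Let $s_j=\Lambda_{n_j}(x_{n_j})$. Recall that $\theta\epsilon_{n_j}\leq c_0/L$. For small $c_0$, (\ref{lyap}) and (\ref{track}) give
$$s_{j+1}\leq e^{-\gamma/20}s_j+2C_1D_j\leq e^{-\gamma/40}s_j+CH\eta_{n_j}.$$
We have $\theta\log(n_{j+1}/n_j)\leq1/16$ and $\theta\geq3/\gamma$. So $\eta_{n_j}\leq e^{\gamma/80}\eta_n$ for $n_j\leq n\leq n_{j+1}$. Iterating,
$$s_j\leq e^{-\gamma j/40}s_0+CH\eta_{n_j}/\gamma.$$
For $n_j\leq n\leq n_{j+1}$, we have $\|x_n\|\leq2s_j+D_j$ and $t_n-t_{n_0}\leq(j+1)/16$. This proves Theorem \ref{conc}(a).

For (b), take the ring and the vector $e_0$ of Section \ref{ring} with $a=0$, but now set $k=0$. Then $Q^*=0$, $H=0$ and $G$ is unchanged. Let $Q=Pe_0$. By (\ref{slow}), $\Phi_{n_0,n}Q$ has span above $1/2$, hence norm above $1/4$, while $t_n-t_{n_0}\leq q^{4/3}/32$. This period meets at most $CL$ blocks, and $\|x_{n_j}\|\leq C$ by (a). Telescoping over these blocks with Lemma \ref{flow} and (\ref{track}),
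$$\|x_n-\Phi_{n_0,n}Q\|\leq2\textstyle\sum_jD_j\leq CL\theta\epsilon_{n_0}.$$
This is below $1/20$ for large $n_0$, which proves Theorem \ref{conc}(b).

\section{Comparison with SSP Q-learning}
\subsection{SSP Q-learning}
Suppose $i_0$ is reached under every stationary policy, and let $P^0x(i,u)=\sum_{j\neq i_0}p(j|i,u)x(j)$. The noiseless synchronous form of SSP Q-learning \cite{abounadi,haque} is
\begin{equation}\label{ssp}
\begin{split}
Q_{n+1}&=Q_n+a(n)\big(k+P^0\min_uQ_n(\cdot,u)-\lambda_n\one-Q_n\big),\\
\lambda_{n+1}&=\Gamma\big(\lambda_n+a'(n)\min_uQ_n(i_0,u)\big).
\end{split}
\end{equation}
Here $a'(n)\geq0$, and $\Gamma$ projects onto an interval that contains $\lambda_0$ and has $\beta$ in its interior. For fixed $\lambda$, the first recursion has a unique equilibrium $Q^\lambda$. It is the least expected total of $k-\lambda$ until the next visit to $i_0$. In particular $Q^\beta=Q^*-V^*(i_0)\one$. Put
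$$\mathrm{err}_n=\|Q_n-Q^\beta\|+|\lambda_n-\beta|.$$

\subsection{Dense and sparse models}
The experiments in \cite{haque} favour RVI on well connected models, and less so on sparser ones. For the noiseless recursions, the gap can be polynomial in either direction.

\begin{theorem}\label{compare}
(a) Let $d\geq2$, and suppose $p(j|i,u)\geq1/(2d)$ and $p(i_0|i,u)=1/d$ for all $i,j,u$. Then (M) holds with $\tau=1$, so RVI halves its error in time $O(1)$. For any stepsize sequences and any $n$, there is an initial condition for (\ref{ssp}) with
$$\mathrm{err}_n\geq e^{-t_n/d}\,\mathrm{err}_0>0.$$

(b) On the ring, RVI can need time $cq^{4/3}$ to halve its error, whatever its stepsizes. For any costs on the ring, (\ref{ssp}) with $i_0=\{0\}$ and $a'(n)=a(n)/(1600q^2)$ satisfies
$$\mathrm{err}_n\leq Cq\,e^{-ct_n/q}\,\mathrm{err}_0.$$
\end{theorem}
\proof
The claims about RVI follow from Theorem \ref{main}(a) and (\ref{slow}).

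(a) While $\Gamma$ is inactive, (\ref{ssp}) preserves the plane of points $(Q^\beta+x\one,\beta+z)$, and acts on $(x,z)$ by the matrix
\begin{equation}\label{matrix}
\begin{pmatrix}1-a(n)/d&-a(n)\\a'(n)&1\end{pmatrix}.
\end{equation}
Its determinant is at least $1-a(n)/d\geq e^{-2a(n)/d}$. The product of the first $n$ matrices thus has spectral radius, and hence $\ell_1$ operator norm, at least $e^{-t_n/d}$. Take a vector attaining this norm, scaled so that $\Gamma$ stays inactive up to time $n$.

(b) This is the contraction argument of \cite{bert,haque} with explicit constants. Put $K=4q$. With probability at least $1/4$ there is no offer in $q$ steps. So under any policy the mean time to the next visit to $i_0$ is at most $K$, and from $i_0$ it is at least $K/16$.

Let $\varphi(y)\in[1,K]$ be the largest such mean time from the pair $y$, and let $\|x\|_\varphi=\max_y|x(y)|/\varphi(y)$. Since $P^0\max_u\varphi(\cdot,u)=\varphi-\one$, the map $Q\mapsto P^0\min_uQ(\cdot,u)$ contracts this norm by the factor $1-1/K$. The description of $Q^\lambda$ gives $\|Q^\lambda-Q^{\lambda'}\|_\varphi\leq|\lambda-\lambda'|$. It also shows that $\min_uQ^\lambda(i_0,u)$, which vanishes at $\lambda=\beta$, has slopes in $[-K,-K/16]$.

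Put $x_n=\|Q_n-Q^{\lambda_n}\|_\varphi$, $z_n=|\lambda_n-\beta|$ and $h=Ka'(n)=a(n)/(100K)$. Then $|\lambda_{n+1}-\lambda_n|\leq h(x_n+z_n)$, and
\begin{align*}
x_{n+1}&\leq(1-100h)x_n+h(x_n+z_n),\\
z_{n+1}&\leq(1-h/16)z_n+hx_n.
\end{align*}
So $z_n+x_n/32$ shrinks by at least the factor $1-h/32$ at each step. This quantity lies between $\mathrm{err}_n/(32K)$ and $2\,\mathrm{err}_n$, which gives the claim.
\endproof

The matrix (\ref{matrix}) has non-real eigenvalues as soon as $a'(n)/a(n)>1/(4d^2)$. This is consistent with the oscillations of SSP Q-learning reported in \cite{haque}.

Some questions remain. We do not claim that the noise term in (\ref{concbound}) or the threshold $N$ is optimal in $\tau$. For the damped iteration, our lower bound concerns the halving time and does not include the factor $\log(1/\varepsilon)$. Finally, the lower bounds are for values and Q-factors, and greedy policies may become nearly optimal sooner.

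\end{document}
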